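# No Static Reward Beats the Fixed Block Reward Against One-Fork Selfish Mining

Claude

*Autonomous unpublished manuscript*

## Abstract

Bahrani, Neuder and Weinberg call a mining reward *static* if its distribution depends only on the time since the parent block. We ask which static reward tolerates the largest attacker. We work with adjusted difficulty, true creation times, nonnegative and independently drawn rewards, and one attacker who maintains a single fork.

In this model the fixed block reward is optimal. Whenever some deviation is profitable under a fixed reward, there is *one* strategy, which never looks at rewards, that is profitable under *every* static reward. Unless the attacker wins all ties, the optimum is unique up to scaling: every other static reward has a strictly lower profitability threshold. No monotonicity or continuity is assumed, and the comparison is with the exact fixed-reward threshold (numerically about 32.9% when honest miners break ties against the attacker).

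Staticness cannot be dropped. Again unless the attacker wins all ties, a reward computed from the creation times of all of a block's ancestors strictly raises the one-fork threshold.

## 1 Introduction

Selfish mining [5] was discovered for a protocol that pays every block the same amount. Bahrani, Neuder and Weinberg [1] extend its analysis to static rewards, which may be random and may depend on the *gap* between a block and its parent. They treat the reward as given by the environment. A protocol could also choose it, and there is reason to hope that a good choice helps, because withholding distorts the gaps of the attacker's blocks.

**Example 1 (Paying for speed).** Suppose that honest miners break ties against the attacker. Under a fixed reward, the cutoff strategy of [1, 4] with an infinite cutoff is profitable above hashrate $1/3$. Now pay only for blocks found very soon after their parent. The same strategy then earns less than honest mining even at hashrate $0.36$ (see Example 7).

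Can some static reward raise the threshold against an attacker who adapts to it? We show that none can. The attacker chooses which of its blocks to put at risk, and it can spread its losses over the possible gaps so that it comes out ahead at every gap at once.

### 1.1 Related work

The closest work is [1], from which we take static rewards and the treatment of difficulty adjustment. It computes the revenue of the cutoff strategies of Carlsten et al. [4], which withhold only cheap blocks. We reuse that idea in Theorem 11. Bar-Zur et al. [3] and Sarenche et al. [12] find numerically that particular fee models lower the threshold. On the other hand, [12] observes that selfish mining reduces total fees when fees are concave in time. These works evaluate given rewards, and to our knowledge none optimizes over the class of rewards.

For the fixed reward, Sapirshtein et al. [11] introduce the action space we use and compute the threshold numerically. Lee [8] repairs their upper bounds on revenue and studies the stopping problem of a trailing attacker. Kiayias et al. [7] and Sakurai et al. [10] prove bounds on the threshold. Our auxiliary Lemmas 8 and 9 belong to this line. In particular, potentials that are affine in the attacker's lead appear in [10], and the classical device of swapping the two hashrates appears in [8]. Accounting by attack cycles follows Grunspan and Pérez-Marco [6].

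Bahrani and Weinberg [2] randomize withholding to shape the pattern of orphans, and they ask what timestamps can reveal. We randomize withholding to shape the distribution of gaps. Defenses such as FruitChains [9] change the protocol itself and are outside our scope.

### 1.2 Summary of results

All results concern the model of Section 2, with one attacker who maintains one fork. The parameter $\gamma$ is the fraction of honest miners who side with the attacker in a race.

**One strategy defeats all static rewards (Theorem 10).** If the fixed reward admits a profitable deviation, then a single strategy beats honest mining by a common factor $1+\delta$ under every static reward. The key step is Lemma 5, a pointwise positivity statement proved by counting paths.

**The fixed reward is the unique optimum when $\gamma<1$ (Theorem 11).** Any other static reward has a strictly lower threshold. The drop is bounded below in terms of $\gamma$ and the ratio of the lowest payment to the mean payment, however rarely low payments occur.

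**Longer memory does better when $\gamma<1$ (Theorem 12).** A reward that depends on all ancestral gaps has a strictly higher threshold than the fixed reward. We do not quantify this improvement.

## 2 Preliminaries and model

### 2.1 The one-fork mining game

The attacker has hashrate $p\in(0,1/2)$, everyone else is honest, and $\gamma\in[0,1]$. Throughout,
$$q=1-p,\qquad r=\frac pq,\qquad s=\frac{pq}{q-p},\qquad \kappa=q(1-\gamma).$$
Note that $ps+pq=qs$. If $p\le 1/3$, then $r\le1/2$ and $s\le q$.

**Blocks.** Blocks are created by a Poisson process of rate $\mu$. Independently, each is an attacker block (`A`) with probability $p$ and an honest block (`H`) otherwise. The state $(a,h)$ records the lengths of the attacker's branch and the honest branch above their last common block. The *lead* is $a-h$. The common chain is *settled*, a block is *canonical* if it is eventually settled, and the *height* is the settled length plus $h$.

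**Strategies.** The attacker always mines on the tip of its branch and has the actions of [11].

- *Adopt:* orphan its $a$ blocks and move to $(0,0)$.
- *Override* (if $a>h$): orphan the $h$ honest blocks and move to $(a-h-1,0)$.
- *Match* (if $a\ge h$, at the instant of an `H`): start a race. If the race is still on when the next `H` arrives, then with probability $\gamma$ that block extends the attacker's published branch. This orphans $h$ honest blocks and leads to $(a-h,1)$. Otherwise the state becomes $(a,h+1)$.

A *one-fork strategy* may act at any time, using the entire past and private coins.

**Difficulty and utility.** As in [1], difficulty has already adjusted. A strategy is always paired with a rate $\mu$ for which $\text{height}(t)/t\to1$ almost surely. Thus $\mu=1/(1-\lambda)$, where $\lambda$ is the orphan rate. The attacker's utility is the expected $\liminf$ of its settled reward per unit of time.

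### 2.2 Static rewards

**Definition 2 (Static reward).** A static reward is a measurable family of distributions $(F_t)_{t>0}$ on $[0,\infty)$. A block with gap $t$ pays an independent draw from $F_t$. We write $m(t)$ for the mean of $F_t$ and require $\bar m=\int_0^\infty m(t)e^{-t}dt\in(0,\infty)$.

The *floor ratio* $\eta\in[0,1]$ is the essential infimum of the payment of a block with an $\mathrm{Exp}(1)$ gap, divided by $\bar m$. The reward is *fixed* if $\eta=1$, that is, if the payment is almost surely constant.

Honest mining has utility $p\bar m$, and a strategy is *profitable* if it earns more than honest mining. The *threshold* of a reward is the infimum of the $p$ at which some one-fork strategy is profitable. We write $\alpha_{\rm fix}(\gamma)$ for the threshold of the fixed reward. Numerically, $\alpha_{\rm fix}(0)\approx0.329$ [8, 11]. Our proofs do not use this value.

### 2.3 Notes on model

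Gaps are measured with true creation times, as in [1]. The formal definition of staticness in [1] constrains only the distribution of each payment. We also assume independence, as their informal description does.

Theorems 10 and 11 construct attacks, so their upper bounds on thresholds remain valid in any larger strategy space. For the fixed reward, [11, Appendix A] argues that one fork is without loss of generality. We do not rely on that argument.

## 3 Attacks and their gap profiles

### 3.1 Attacks

The game is *at rest* if the state is $(0,0)$ and the tip is the most recently created block. At rest our attacker behaves honestly, except that it occasionally withholds a new block, called a *seed*.

**Definition 3 (Attack).** After withholding a seed, the attacker proceeds as follows.

1. If the next block is `A`, it withholds until the lead falls to $1$ and then overrides. It treats one further block honestly.
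2. If the next block is `H`, it matches. If the following block is `A`, it overrides. If that block is an `H` on top of the seed, it adopts. Otherwise the state is $(1,2)$ and it runs a *chase*.

A chase is a deterministic stopping rule of bounded length. It *succeeds*, by overriding, as soon as the lead reaches $1$. It may *quit*, by adopting, only at the start or immediately after an `H`. Its *value* is
$$c=q+\mathbb E\big[p\cdot(\text{honest orphans})-q\cdot(\text{attacker orphans})\big].$$
The *trivial* chase quits at once and has value $0$. In an attack we allow only chases with $c\ge0$, and only the trivial chase when $p>1/3$.

Every attack ends at rest. With the trivial chase it is one cycle of selfish mining as analyzed in [1, 4]. Nontrivial chases are needed to reach the exact threshold.

The *age* of a block is the number of blocks created strictly between its parent and itself. We measure a gap $t$ by its scaled value $u=\mu t$. An attack does not look at times. So a block of age $j$ created after the seed has an Erlang scaled gap with density $\pi_j(u)e^{-u}$, where $\pi_j(u)=u^j/j!$.

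**Definition 4 (Profile and gain).** For an attack, let

- $N$ be the expected number of blocks created after the seed,
- $O$ be the expected number of orphans,
- $L$ be the probability that the seed is orphaned, and
- $b_j$ be the expected number of canonical attacker blocks of age $j$, excluding the seed.

Its *profile* and its *gain* are
$$g(u)=\sum_{j\ge0}b_j\pi_j(u)-pN+pO\,(2-u),\qquad G=\int_0^\infty g(u)e^{-u}du-L .$$

Lemma 6 will show that $g(u)e^{-u}$ is the first-order change in the attacker's production of blocks with gap $u$, before lost seeds are subtracted. The term $pO(2-u)$ is the effect of difficulty adjustment, and it is negative for long gaps.

### 3.2 Profiles are positive

**Lemma 5 (Positivity).** Every attack has $G=q\big(s-\kappa(1-c)\big)$. If $g_0:=(qs+17G)/72$ is positive, then
$$g(u)\ge g_0\,e^{pu}\qquad\text{for all }u\ge0 .$$

*Proof.* **Step 1: the trivial chase.** The expected number of `A` blocks that raise the lead to $d\ge2$ is $pr^{d-2}$. Indeed, it is $p$ for $d=2$. After each step up to $d$, the expected number of steps up from $d$ before the first step down from $d$ is $r$.

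If such a block is followed by $\texttt H^j\texttt A$ with $1\le j\le d-1$, the last block is canonical and has age $j$. The only other attacker block of positive age is the one that wins the race. Hence for $j\ge1$,
$$b_j=pq^j\sum_{d>j}pr^{d-2}+pq\,\mathbf 1[j=1]=qs\,p^j+pq\,\mathbf 1[j=1].$$
Also $O=q+s$, so $pO=qs=\sum_{j\ge1}b_j$. All attacker blocks after the seed are canonical, so $\sum_{j\ge0}b_j=pN$ by Wald's identity. Substituting gives
$$g(u)=qs(e^{pu}-1)+pqu+qs(1-u)=qs\,\varphi(u),\qquad \varphi(u):=e^{pu}-ru .$$
We have $\int\varphi e^{-u}du=1$ and $L=q\kappa$, so $G=q(s-\kappa)\le qs$. Moreover $ru\le2pu\le(2/e)e^{pu}$, so
$$\varphi(u)\ge e^{pu}/4. \tag{1}$$
This proves the lemma for the trivial chase. From now on $p\le1/3$.

**Step 2: the effect of a chase.** The chase is reached with probability $q\kappa$. Condition on reaching it. Let $\sigma$ be its success probability and $X$ the number of attacker blocks created during it. Its expected length is $\mathbb EX/p$. Compared with the trivial chase, it creates $O'=\mathbb EX-\sigma$ additional orphans in expectation.

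A successful chase ends in `AA`, so its final block has age $0$. Let $k_j$ be the expected number of its other canonical attacker blocks of age $j$. Success orphans $X$ honest blocks and quitting orphans $X+1$ attacker blocks. Therefore
$$c=\mathbb E[X;\text{success}]-qO'=\sum_jk_j+\sigma-qO' .$$
Put $\theta(u)=1+r(u-1)>0$. Then $g=qs\varphi+q\kappa\Delta$, where
$$\begin{aligned}\Delta&=\sum_jk_j\pi_j+\sigma-\mathbb EX+pO'(2-u)=\sum_jk_j\pi_j-qO'\theta\\&=c\theta-\sigma\theta-\sum_jk_j(\theta-\pi_j).\end{aligned}$$
Thus $\int\Delta e^{-u}du=c-\sigma$. Since $L=q\kappa(1-\sigma)$, the formula for $G$ follows. Also
$$\Delta\ge c\theta-\ell,\qquad \ell:=\sigma\theta+\sum_jk_j(\theta-\pi_j)^+ . \tag{2}$$

**Step 3: counting paths.** We bound $\sigma$ and $k_j$ by summing over all words that take the lead from $-1$ to $1$ for the first time. Each such word has two more `A`s than `H`s. Its probability is therefore $r^2$ times its probability when $p$ and $q$ are swapped. Under the swapped law the lead reaches $1$ almost surely, after $2q/(q-p)$ attacker blocks on average.

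Cut the word into pieces $\texttt H^i\texttt A$, which are independent and have swapped probability $qp^i$. The first piece ends in a block of age $i+2$, and each later piece ends in a block of age $i$. By Wald's identity, the expected number of later pieces of type $i$ is $qp^i/(q-p)$. Removing the final block, we obtain
$$\sigma\le r^2,\qquad k_0\le\frac{r^2p}{q-p},\qquad k_1\le\frac{r^2pq}{q-p},$$
$$k_j\le r^2\Big(qp^{j-2}+\frac{qp^j}{q-p}\Big)=\frac{qp^j}{q-p}\quad(j\ge2).$$
These bounds increase with $p$. Evaluating them at $p=1/3$ gives
$$\sigma\le\tfrac14,\qquad k_0\le\tfrac14,\qquad k_1\le\tfrac16,\qquad k_2\le\tfrac29,\qquad \sum_{j\ge3}k_j\le\tfrac19 .$$
The five numbers sum to $1$, so $\ell\le\theta$ and $c\le1$. As $c\ge0$, (2) yields $\Delta\ge-(1-c)\ell$.

**Step 4: $\ell\le\frac{17}{18}\varphi$.** For $u\le1$ we have $\theta\le1$, so age $0$ contributes nothing and $\ell\le3/4$. Meanwhile $\varphi\ge1-(r-p)u\ge5/6$, which suffices.

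For $u\ge1$ we have $\theta\le(1+u)/2$. So $\theta\le\pi_1$ and $\theta-\pi_2\le1/2$. Using $r\le 3p/2$,
$$\ell\le\frac\theta4+\frac{\theta-1}4+\frac19+\frac\theta9=\frac{17}{36}+\frac{11}{18}\,r(u-1)\le\frac{17}{18}\Big(\frac12+p(u-1)\Big).$$
Put $v=1+1/q$. Minimizing over $u$ gives
$$\varphi(u)-p(u-1)=e^{pu}-vpu+p\ge v(1-\ln v)+p .$$
The right side is concave in $p$, because its derivative $1-(\ln v)/q^2$ is decreasing. It exceeds $0.61$ at $p=0$ and $0.54$ at $p=1/3$. So it exceeds $1/2$ throughout, as required.

Finally, $q\kappa(1-c)=qs-G$, and therefore
$$g\ge\Big(qs-\frac{17}{18}(qs-G)\Big)\varphi=\frac{qs+17G}{18}\,\varphi .$$
Now apply (1). ∎

### 3.3 Expected attacker rewards

Fix an attack. A *seeding rule* decides whether an attacker block found at rest becomes a seed, using only that block's gap, its payment, and fresh coins. If each block created at rest is a seed with probability $\varepsilon$, then seeds form a fraction $x=1/(1/\varepsilon+N)$ of all blocks.

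**Lemma 6 (Revenue).** Suppose that seeds have finite mean payment $\rho$. The orphan rate is $\lambda=xO$, and with $\mu=1/(1-\lambda)$ the utility is
$$\mu\int_0^\infty\big[p+xg(u)+p\lambda(u-2)\big]e^{-u}m(u/\mu)\,du-\mu xL\rho . \tag{3}$$
If $g_0>0$, there is a constant $K$, depending only on $p$, $\gamma$ and the attack, such that for $x<1/K$ we have $q\mu\le1$ and
$$\text{utility}\ \ge\ p\bar m+\mu x\big[(1-Kx)I-L\rho\big],\qquad I:=\int_0^\infty g(u)e^{-u}m(u/\mu)\,du . \tag{4}$$
The integrals may be $+\infty$.

*Proof.* A cycle consists of the blocks created at rest, up to and including a seed, followed by the attack. On average it contains $1/x$ blocks, lasts $1/(\mu x)$, and adds $1/x-O$ to the height. This gives $\lambda=xO$.

By Wald's identity, the attacker blocks created at rest have expected total payment $(1/x-N)\,p\int e^{-u}m(u/\mu)du$. The seed is lost with probability $L$, independently of its payment. The later blocks contribute $\sum_jb_j\int\pi_j(u)e^{-u}m(u/\mu)du$. The renewal-reward theorem for nonnegative rewards now gives (3).

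Substituting $t=u/\mu$ in the honest utility gives
$$p\bar m=\mu\int_0^\infty p(1-\lambda)^2e^{\lambda u}\,e^{-u}m(u/\mu)\,du . \tag{5}$$
Put $y=\lambda(u-2)$, so that $(1-\lambda)^2e^{\lambda u}\le e^y$. Take $K$ large enough that $x<1/K$ implies $\lambda\le p/2$. Then $q\mu\le1$, and
$$e^y-1-y\le \tfrac12y^2e^{|y|}\le K'\lambda^2e^{pu}$$
for a constant $K'$ depending only on $p$. By Lemma 5, after enlarging $K$, we have $pK'\lambda^2e^{pu}\le Kx^2g(u)$. So the bracket in (3) is at least $p(1-\lambda)^2e^{\lambda u}+(1-Kx)\,xg(u)$ for every $u$. Integrating gives (4). ∎

**Example 7 (Example 1, continued).** Take $p=0.36$, $\gamma=0$ and the trivial chase, and make every attacker block found at rest a seed. Then $N=2+p/(q-p)$, $x=63/382$, $\lambda=2304/9550$ and $xL/p=1792/9550$. Under the reward $\mathbf 1[t\le t_0]$, the ratio of (3) to (5) tends, as $t_0\to0$, to
$$\frac{1-\lambda-xL/p}{(1-\lambda)^2}<0.993 .$$

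## 4 Selfish mining with arbitrary static rewards

### 4.1 The fixed-reward benchmark

We need to know that the attacks of Definition 3 reach the exact threshold of the fixed reward. For $p\le1/3$, let $c^*(p)$ be the supremum of the values of chases, and put
$$G^*(p)=q\big(s-\kappa(1-c^*(p))\big).$$

**Lemma 8 (Best chase).** On $(0,1/3]$, the function $c^*$ is continuous and at most $3/4$. Moreover $c^*(1/3)>0$.

For an arbitrary one-fork strategy, call a block a *trial* if it is created while the lead is $1$. Call each of the following a *slip*:

- overriding with lead at least $2$,
- adopting with positive lead, or
- letting a trial occur while $h\ge1$.

Just before block $n+1$, let $S_n$ be the number of settled attacker blocks and $\mathrm{ht}_n$ the height. Let $\tau_n$ and $w_n$ be the numbers of trials and slips so far.

**Lemma 9 (Potential bound).** Let $p\le1/3$ and $\zeta=\min\{s,3\kappa^2/4\}$. For every one-fork strategy, almost surely:

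(a) $S_n-p\,\mathrm{ht}_n\le G^*(p)\,\tau_n-\zeta w_n+o(n)$;

(b) if $S_n\ge p\,\mathrm{ht}_n$ for all large $n$, then $(\tfrac13-p)(n-\mathrm{ht}_n)\le\tau_n+o(n)$.

Both lemmas are proved in Appendix A. Part (b) and the term $\zeta w_n$ are used only in Section 5.

### 4.2 One strategy for all rewards

**Theorem 10.** Fix $p<1/2$ and $\gamma\in[0,1]$, and suppose that some one-fork strategy is profitable under the fixed reward. Then there are $\delta>0$ and a one-fork strategy, which never observes payments, whose utility is at least $(1+\delta)p\bar m$ under every static reward. In particular, every static reward has threshold at most $\alpha_{\rm fix}(\gamma)$.

*Proof.* First we find an attack with $G>0$. If $p>1/3$, then $s>q\ge\kappa$ and the trivial chase works. If $p\le1/3$, Lemma 9(a) and the hypothesis force $G^*(p)>0$, and a nearly optimal chase works.

By Lemma 5, $g$ is positive, and $\int ge^{-u}du=G+L>L$. Choose $M$ so large that
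$$Q:=\int_0^\infty\min\{g(u),M\}\,e^{-u}du>L .$$
Make an attacker block found at rest with scaled gap $u$ a seed with probability proportional to $\min\{g(u),M\}$. The constant of proportionality determines $x$, and hence $\mu$. Choose it so small that $1-Kx-L/Q>0$. None of these choices involves the reward.

Now take any static reward. The seeds have mean payment
$$\rho=\frac1Q\int_0^\infty\min\{g(u),M\}\,e^{-u}m(u/\mu)\,du ,$$
which is finite and at most $I/Q$. By Lemma 5 and $q\mu\le1\le\mu$,
$$I\ge g_0\,\mu\int_0^\infty e^{-q\mu t}m(t)\,dt\ge g_0\bar m .$$
So (4) shows that the utility is at least $p\bar m+x(1-Kx-L/Q)\,g_0\bar m$. ∎

The construction used only $G>0$. So for $p\le1/3$, the fixed reward admits a profitable strategy exactly when $G^*(p)>0$. By Lemma 8, $G^*$ is continuous and $G^*(1/3)>0$. If $\gamma<1$, then $G^*$ is negative for small $p$, because $c^*\le 3/4$. Hence for $\gamma<1$,
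$$0<\alpha_{\rm fix}<\tfrac13,\qquad G^*\le0\ \text{ on }(0,\alpha_{\rm fix}],\qquad G^*(\alpha_{\rm fix})=0 . \tag{6}$$

### 4.3 Uniqueness

**Theorem 11.** For every $\gamma<1$ and $\eta_0<1$ there is $\delta>0$ such that every static reward with floor ratio at most $\eta_0$ has threshold at most $\alpha_{\rm fix}(\gamma)-\delta$. Thus the fixed rewards are the only static rewards of maximum one-fork threshold.

*Proof.* By (6) and continuity, there are $p<\alpha_{\rm fix}$ and an attack with
$$-(1-\eta_0)\,qs/72<G\le0 .$$
In particular $g_0>0$. Take a static reward with floor ratio $\eta\le\eta_0$, scaled so that $\bar m=1$. We construct a profitable strategy at this $p$.

Fix $\beta>\eta$. A block found at rest pays at most $\beta$ with a probability that tends to a positive limit as $\mu\to1$. So every sufficiently small $x$ can be realized by making such attacker blocks seeds with a suitable constant probability. Then $\rho\le\beta$.

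Since $m\ge\eta$ almost everywhere, Lemma 5 gives
$$I\ge\eta(G+L)+g_0\,\mu\int_0^\infty e^{-q\mu t}\big(m(t)-\eta\big)dt\ge\eta(G+L)+g_0(1-\eta).$$
As $x\to0$ and $\beta\downarrow\eta$, the resulting lower bound on the bracket in (4) tends to
$$\eta G+(1-\eta)\frac{qs+17G}{72}\ \ge\ G+(1-\eta_0)\frac{qs}{72}\ >\ 0 .$$
So some choice of $\beta$ and $x$ is profitable. Take $\delta=\alpha_{\rm fix}-p$. ∎

For instance, halving the block reward with probability $\epsilon>0$ lowers the threshold by an amount that does not vanish as $\epsilon\to0$.

## 5 Selfish mining with history-dependent rewards

A static reward sees one gap at a time. A reward that sees many gaps can test their distribution. For $T>0$, let $R_T$ pay a block created at time $t$ one unit if
$$\sum(\text{gap}-T)^+\le e^{-T}t+t^{3/4},$$
where the sum runs over the block and its ancestors. Otherwise $R_T$ pays nothing.

**Theorem 12.** For every $\gamma<1$ there is $T$ such that the one-fork threshold of $R_T$ is strictly larger than $\alpha_{\rm fix}(\gamma)$.

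The idea is that a barely profitable attacker cannot afford to give up long leads, and long leads produce too many long gaps.

*Proof.* Under honest mining, the variables $(\text{gap}-T)^+-e^{-T}\cdot\text{gap}$ are i.i.d. with mean zero and finite variance. So all but finitely many blocks are paid, and the utility is $p$.

Call an instant *stale* if the latest canonical block is more than $T$ old. For a canonical block, the sum defining $R_T$ is the total stale time so far. Let $\mathcal E$ be the event that the $\liminf$ of the number of settled attacker blocks per unit of time exceeds $p$. Outside $\mathcal E$ the attacker earns at most $p$.

We will find $T$ and $\alpha'>\alpha_{\rm fix}$ such that for $p<\alpha'$, almost surely on $\mathcal E$, stale time has lower density greater than $e^{-T}$. Then only finitely many canonical blocks are paid on $\mathcal E$, and the theorem follows.

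For $p\le\alpha_{\rm fix}$, the event $\mathcal E$ is null by (6) and Lemma 9(a). So let $\alpha_{\rm fix}<p\le(\alpha_{\rm fix}+1/3)/2$, and work on $\mathcal E$. The positive constants $\xi_1,\dots,\xi_4$ below depend only on $\gamma$. We have $\mu>1$, since attacker blocks are created at rate $p\mu$. We have $\mu\le1/q$, since every `H` raises the height. Lemma 9 gives
$$w_n\le(G^*/\zeta)\,\tau_n+o(n),\qquad \tau_n\ge\xi_1\lambda n-o(n). \tag{7}$$

**Two patterns.** Read the blocks from a trial onward as a walk started at $1$, with `A` a step up and `H` a step down. Call the trial *short* if the blocks begin `AH`, which has probability $pq$. Call it *long* if, for some $D\ge2$:

- the walk reaches $D+1$ before returning to $1$;
- its first visit to $D+1$ is followed by $\texttt H^D$; and
- measuring time from that visit, the first $D-1$ of these `H`s arrive in $[1,T]$ and the last arrives after $T+1$.

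By gambler's ruin, the first condition has probability at least $pr^D$. The events for different $D$ are disjoint. So for $T\ge2$, a trial is long with probability at least
$$\sum_{D\ge2}pr^Dq^De^{-\mu(T+1)}\frac{(\mu(T-1))^{D-1}}{(D-1)!}=p^2e^{-\mu(T+1)}\big(e^{p\mu(T-1)}-1\big)\ge2\xi_2e^{-q\mu T}.$$
Keep only long patterns of at most $M$ blocks, with $M$ so large that their probability $P$ is at least $\xi_2e^{-q\mu T}\ge\xi_2e^{-T}$.

Both patterns are independent of the history before the trial. Split the block indices into classes modulo $M$ and apply the martingale strong law. Among the first $n$ blocks there are then $pq\,\tau_n+o(n)$ short trials and $P\tau_n+o(n)$ long trials.

Call a short or long trial *clean* if no slip occurs after it, up to and including the block that follows its pattern. In a clean trial the lead follows the walk and the attacker overrides after the last `H`. So every `H` of the pattern is orphaned. In an unclean trial, the first such slip occurs no later than the next trial. Hence at most $w_n+O(1)$ trials are unclean.

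Suppose now that
$$G^*(p)/\zeta\le\tfrac12\min\{pq,\ \xi_2e^{-T}\}. \tag{8}$$
By (7), at least half of the short trials and half of the long trials are clean, up to $o(n)$.

**Short trials bound the rate.** The height equals the number of `H`s plus the number of overrides. Counting clean short trials and using (7) gives $1-\lambda\ge q+\xi_3\lambda$. Hence
$$q\mu\le \frac{q(1+\xi_3)}{q+\xi_3}\le1-\xi_4 .$$

**Long trials create stale time.** Instants with no block at all in the preceding time $T$ are stale and have density $e^{-\mu T}$. Each clean long trial adds one unit of stale time not of this kind, namely the interval $(T,T+1)$ after its last `A`. Since $\lambda\mu=\mu-1$, the lower density of stale time is at least
$$e^{-\mu T}+\tfrac12P\xi_1\lambda\mu\ \ge\ e^{-T}+(\mu-1)\Big(\tfrac12\xi_1\xi_2e^{-(1-\xi_4)T}-Te^{-T}\Big).$$

Choose $T\ge2$ so that the last factor is positive. Then use (6) and continuity to choose $\alpha'\in(\alpha_{\rm fix},(\alpha_{\rm fix}+1/3)/2]$ such that (8) holds on $(\alpha_{\rm fix},\alpha')$. ∎

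## 6 Conclusion and future work

In the one-fork model with $\gamma<1$, making a block's payment depend on its own gap, or on chance, strictly lowers the threshold. A suitable dependence on the whole history of gaps raises it.

*How much memory is needed?* The reward $R_T$ uses unbounded history and relies on long-run average utility. We do not know whether the last two gaps, or any bounded number of gaps, suffice to beat the fixed reward.

*How much can memory gain?* The best threshold attainable from the creation times on the canonical chain is unknown. It is also open whether Theorem 12 survives against attackers who idle, keep several forks, or misreport times.

## A Omitted proofs

Throughout, $p\le1/3$ and $\omega=2\sqrt{pq}\le\sqrt8/3<1$.

### A.1 Proof of Lemma 8

Consider the following stopping problem from a state $(a,h)$ with $a\le h+1$. Blocks extend the two branches. Reaching a state $(h'+1,h')$ ends the game with payoff $ph'$. Quitting in an earlier state $(a',h')$ pays $-qa'$.

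Let $C(a,h)$ be the supremum of the expected payoff over all bounded stopping rules, and put $U(a,h)=C(a,h)+qa\ge0$. Letting the horizon grow gives
$$U(a,h)=\max\{0,\ p\,(U(a+1,h)-q)+q\,U(a,h+1)\}\qquad(a\le h). \tag{9}$$
Write $d=h+1-a$. We record three facts.

**(i)** *For $a\ge1$, $U(a,h)\le r^d(a-p+sd)$. Also $C(0,h)=0$.*

If $X$ further attacker blocks are created, the payoff plus $qa$ is $a-p+pX$ on success and at most $0$ otherwise. Swap $p$ and $q$ as in Lemma 5. This extracts the factor $r^d$ and gives $\mathbb EX=qd/(q-p)$, proving the bound. In particular $U(1,h)\le2^{-h}q(1+h)\le q$. So $C(1,h)\le0$ for all $h$, and hence $C(0,h)=0$.

**(ii)** *$U(a,h+1)\le U(a,h)$.*

For $a=h+1$, fact (i) gives $U(a,a)\le r(a-p+s)\le a-p=U(a,a-1)$. The other cases follow by induction on the horizon in (9).

**(iii)** *For $h\ge1$, $C(h,h+1)\le ph-(1-U(1,2))-\frac34(h-1)$.*

Running a rule from $(h,h+1)$ instead of $(1,2)$ changes its expected payoff by $(h-1)(p-\Pr[\text{quit}])$. Here $\Pr[\text{quit}]\ge1-r^2\ge3/4$, and $C(1,2)=p-(1-U(1,2))$.

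We now show that $c^*=U(1,2)$. Clearly $c^*\le U(1,2)$. Consider the chase that quits, at the start or after an `H`, when $U=0$ or $h=n$. If $a\le h$ and $U(a,h)>0$, then (9) and (ii) give $U(a+1,h)>0$. So this chase continues only in states where continuing attains the maximum in (9). By (i), its value falls short of $U(1,2)$ by
$$\mathbb E[U(a,n);\ \text{quit at }h=n]\le(n+1)\,\mathbb E[r^{d/2};\ \text{quit at }h=n]\le(n+1)\,\omega^{n-2}.$$
The last inequality holds because $r^{d/2}\omega^{-k}$ is a martingale in the number $k$ of steps, and reaching $h=n$ takes at least $n-2$ steps.

Thus $c^*=U(1,2)$. Only finitely many chases stop by $h=n$, and each has a value that is polynomial in $p$. So $c^*$ is a uniform limit of continuous functions. Fact (i) gives $c^*\le r^2(q+2s)\le3/4$.

Finally, let $p=1/3$ and quit exactly at $(1,3)$, $(2,4)$ and $(3,4)$. The expected payoffs from $(3,3)$, $(2,3)$, $(2,2)$ and $(1,2)$ are $-1$, $-11/9$, $-16/27$ and $-52/81$. This chase has value $2/81>0$. ∎

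### A.2 Proof of Lemma 9

Define the potential
$$W=\begin{cases}ph+(a-h-1)s&\text{if }a>h,\\ (1-\kappa)ph+\kappa\,C(h,h+1)&\text{if }a=h\ge1\text{ and a race is on or may be started},\\ C(a,h)&\text{otherwise.}\end{cases}$$
By (iii), $-qh\le C(h,h+1)\le ph$. Together with $\kappa\le q$ and (9), this shows that the second expression is at least $C(h,h)$. In particular $W\ge-qa$ in every state.

Let $O_H$ and $O_A$ count the honest and attacker orphans so far, and put $Z=pO_H-qO_A+W$. Initially $Z=0$.

**Actions never increase $Z$.** Adopting changes it by $-qa-W\le0$, and by at most $-q\le-s$ if the lead is positive. Overriding changes it by $0$ at lead $1$ and by $-s$ at larger leads. Matching leaves it unchanged, and declining to match cannot raise it.

**Expected change at a new block.** There are four cases.

- At lead at least $2$, an `A` adds $s$ and an `H` on either branch adds $p-s$. The mean is $0$.
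- At lead $1$, an `A` adds $s$, and an `H` on the attacker's published branch adds $p-\kappa(1-c^*)$. By (iii), any other `H` adds at most $p-\kappa(1-c^*)-\frac34\kappa h$. This last outcome has probability at least $\kappa$. So the mean is at most $G^*-\frac34\kappa^2\mathbf 1[h\ge1]$.
- In a race with $a=h$, the mean is $0$ by the definition of $W$ and $C(0,1)=0$.
- In every other state, the mean is at most $0$ by (9).

**The strong law applies.** By (i), the change at a new block is bounded in absolute value by a constant times $1+(1+h)r^{(h-a)^+}$. Let $D_k$ be the number of `H`s minus the number of `A`s among the last $k$ blocks. If the state was last $(0,0)$ exactly $k$ blocks ago, then $h\le k$ and $h-a\ge D_k$. So the squared change is at most a constant times
$$1+\sum_k(1+k)^2r^{D_k/2}.$$
Since $\mathbb E\,r^{D_k/2}=\omega^k$, the changes have uniformly bounded second moments. The strong law for martingale differences gives, almost surely,
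$$pO_H-q(O_A+a)\le Z\le G^*\tau_n-\zeta w_n+o(n).$$
Now $S_n=pn-O_A-a+o(n)$ and $\mathrm{ht}_n=n-O_H-O_A-a$. So the left side equals $S_n-p\,\mathrm{ht}_n+o(n)$, which proves (a).

**Proof of (b).** Build $W$ and $Z$ with the parameter $1/3$ in place of $p$, while blocks are still `A` with probability $p$. Actions still never increase $Z$, and a trial adds at most $1$.

At any other block, the expected change would be at most $0$ if `A` had probability $1/3$. The expected change conditional on `H` is also at most $0$:

- At lead at least $2$, it is $1/3-2/3$.
- In a race with $a=h$, the mean under probability $1/3$ is $0$, and an `A` does not decrease $Z$.
- In the remaining states, this is fact (ii).

The true expected change is a convex combination of these two quantities, so it is at most $0$. The second-moment bound persists because $\mathbb E\,2^{-D_k/2}\le(\sqrt8/3)^k$. Hence
$$\tfrac13(n-\mathrm{ht}_n)-(O_A+a)=\tfrac13O_H-\tfrac23(O_A+a)\le\tau_n+o(n).$$
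If $S_n\ge p\,\mathrm{ht}_n$, then $O_A+a\le p(n-\mathrm{ht}_n)+o(n)$, and (b) follows. ∎
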